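# A Double-Logarithmic Speed Limit for Langevin Temperature Annealing in InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhry recently analyzed InfoNCE temperature schedules as simulated annealing, with inverse temperature $\beta(t)\sim c\ln t$ and the minimizers of a hard-max potential as the target. That target contains the fully collapsed embedding, whereas the minimizers of the loss approach the maximum margin $\gamma^*$. We determine how fast one can anneal and still converge to this margin, for $n$ positive pairs on $S^{d-1}$. If the noise level is $1/\beta$, as in that analysis, no schedule guarantees any positive margin. If the noise may follow any nonincreasing schedule, the critical growth is $\beta(t)=(1+o(1))\ln\ln t/\gamma^*$, where the $o(1)$ term vanishes as $\ln n/\ln d\to\infty$, uniformly in $d\ge6$. In the worst case over $n\ge d+2$, the threshold is exactly $\ln\ln t$. We also give nearly matching bounds on the error probability, which rule out every polynomial rate. The lower bounds rest on a construction of jammed spherical codes with few points and arbitrarily small minimal angle.

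## 1. Introduction

Contrastive methods such as SimCLR [1] embed two views of each of $n$ data points on the unit sphere and minimize the InfoNCE loss [2]. Write $z_1,\dots,z_{2n}\in S^{d-1}$ for the embeddings, $i^+$ for the partner of $i$, and $s_{ik}=\langle z_i,z_k\rangle$. At inverse temperature $\beta$, the loss is

$$\mathcal L(Z,\beta)=-\frac1{2n}\sum_i\ln\frac{e^{\beta s_{ii^+}}}{\sum_{k\ne i}e^{\beta s_{ik}}}.$$

The temperature is often varied during training [3]. Chaudhry [4] models this by a Langevin diffusion with noise level $1/\beta(t)$. That paper states that slow logarithmic schedules converge to the minimizers of $U_0=\lim_{\beta\to\infty}\mathcal L/\beta$, at a polynomial or faster rate. Minimizing $U_0$ is a weak requirement, since the constant embedding already does so. We ask whether the guarantee can be upgraded to the representations that InfoNCE itself prefers.

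Earlier theory identifies these representations but does not show how to reach them. At low temperature, contrastive and softmax losses are governed by a margin, which connects them to spherical codes [5, 6]. Gradient descent on exponential-tailed losses maximizes the margin globally for linear models [7], while the nonconvex theory for homogeneous models gives stationary points [8]. For a fixed potential, annealing has a logarithmic critical schedule [9, 10] and a polynomially decaying error probability [11]. Sufficient conditions are also known for time-dependent energies [12]. We know of no earlier necessary condition on the temperature schedule for global margin maximization.

We show that the upgrade is impossible in the model of [4] under every schedule. It becomes possible once the noise is scheduled separately, but the admissible growth of $\beta$ then drops from $\ln t$ to $\ln\ln t$. The best margin that $\beta\sim c\ln\ln t$ can guarantee is $\min\{\gamma^*,1/c\}$, up to an additive error $\gamma_0$ equal to the level of the worst positive-margin trap. We then construct traps for which $\gamma_0/\gamma^*\to0$. Our proofs do not rely on the results of [4].

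## 2. Theoretical Framework

### 2.1 InfoNCE as a Soft Margin

Let $\mathcal M=(S^{d-1})^{2n}$. For $k\notin\{i,i^+\}$, define

$$g_{ik}=s_{ii^+}-s_{ik},\qquad \gamma(Z)=\min_{i,k}g_{ik},\qquad \gamma^*=\max_{\mathcal M}\gamma .$$

Then $\mathcal L=\frac1{2n}\sum_i\ln(1+E_i)$ with $E_i=\sum_ke^{-\beta g_{ik}}$. Since $\frac12\min\{x,1\}\le\ln(1+x)\le x$,

$$\frac1{4n}\,e^{-\beta\max\{\gamma,0\}}\le\mathcal L\le2n\,e^{-\beta\gamma}.\tag{1}$$

Thus, as $\beta\to\infty$, the margin tends to $\gamma^*$ exactly when the loss is within a factor $e^{o(\beta)}$ of its minimum. In contrast, the minimizers of $U_0$ form the whole set $\{\gamma\ge0\}$. This set has nonempty interior, so it is larger than the set of aligned configurations with which [4] identifies it.

The *gap* of a finite code $X\subset S^{d-1}$ is $\operatorname{gap}(X)=1-\max_{x\ne y}\langle x,y\rangle$. Any embeddings taken from different pairs have gap at least $\gamma(Z)$. Conversely, doubling each point of an $n$-point code gives a configuration whose margin is the gap. Hence $\gamma^*$ is the largest gap of an $n$-point code.

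### 2.2 The Langevin Model, Key Assumptions, and Traps

We give the noise its own schedule $\varepsilon(t)$:

$$\mathrm dZ_t=-\nabla\mathcal L(Z_t,\beta(t))\,\mathrm dt+\sqrt{2\varepsilon(t)}\,\mathrm dW_t^{\mathcal M}.\tag{2}$$

The generator is $\mathcal G_t=\varepsilon\Delta-\nabla\mathcal L\cdot\nabla$, with Riemannian derivatives. The model of [4] is the case $\varepsilon=1/\beta$.

**A1 (Dynamics).** We have $n,d\ge3$, and $Z_t$ solves (2) from an arbitrary initial law.

**A2 (Schedules).** The functions $\beta$ and $\varepsilon$ are deterministic, positive and $C^1$, and $\beta(t)\to\infty$.

**A3 (Regular Cooling).** The noise $\varepsilon$ is nonincreasing, $\beta$ is nondecreasing, and $t\beta'(t)$ has a limit $a\in[0,\infty]$.

For $\lambda>0$, put $p_\lambda(t)=\mathbb P(\gamma(Z_t)<\lambda)$. We say that the margin $\lambda$ is *secured* if $p_\lambda(t)\to0$.

A *trap* is a nonempty open set $W\subset\mathcal M$ whose *level* $\ell=\sup_W\gamma$ is positive and satisfies $\gamma<\ell$ on $\partial W$. Let $\gamma_0=\gamma_0(n,d)$ be the infimum of the levels of all traps. Taking $W=\mathcal M$ shows that $\gamma_0\le\gamma^*$.

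## 3. Main Guarantees and Lower Bounds

### 3.1 Noise Tied to the Temperature

At positive margin the gradient is exponentially small in $\beta$. The noise must be comparably small, or it erases the margin.

**Proposition 1 (Failure of Tied Noise).** *Assume A1–A2. If $\nu>0$ and $\varepsilon(t)\ge e^{-\nu\beta(t)}$ for all large $t$, then no margin $\lambda>\nu$ is secured. In particular, when $\varepsilon=1/\beta$, no schedule secures any positive margin.*

### 3.2 Asymptotic Global Convergence

**Theorem 2 (Convergence for Double-Logarithmic Annealing).** *Assume A1–A3 and $\limsup\beta(t)/\ln\ln t\le c$, where $0<c<\infty$. Let $\varepsilon(t)=(\ln\ln t)^2/\ln t$ for large $t$. For every $0<\lambda<\min\{\gamma^*,1/c\}$,*

$$p_\lambda(t)\le\exp\big(-(\ln t)^{1-c\lambda-o(1)}\big).$$

Our main result is a converse that holds for every noise schedule allowed by A3.

**Theorem 3 (Lower Bound for All Cooling Schedules).** *Assume A1–A3, and let $0<\delta<\lambda-\gamma_0$. Then*

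$$\limsup_{t\to\infty}\;p_\lambda(t)\,\exp\big(e^{-\delta\beta(t)}\ln t\big)>0 .$$

The proof in Appendix B makes the following picture rigorous. Holding the margin at $\lambda$ requires $\varepsilon\lesssim e^{-\lambda\beta}$. A trap of level $\gamma_0$ has walls of height at least about $e^{-\gamma_0\beta}$, so escaping it by time $t$ requires $\varepsilon\ln t\gtrsim e^{-\gamma_0\beta}$. Both can hold only if $(\lambda-\gamma_0)\beta\lesssim\ln\ln t$. The embeddings behave like hard spheres under compression, as in the Lubachevsky–Stillinger algorithm [13].

**Corollary 4 (The Critical Schedule).** *Let $\beta$ satisfy A2–A3, with $\beta(t)/\ln\ln t\to c\in(0,\infty]$. Let $\Gamma$ be the supremum of the margins secured by some noise schedule satisfying A2–A3, with $\Gamma=0$ if there are none. For every initial law,*

$$\min\{\gamma^*,1/c\}\le\Gamma\le\min\{\gamma^*,1/c+\gamma_0\}.$$

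*Moreover:*

1. *If $c\le1/\gamma^*$, some noise schedule gives $\gamma(Z_t)\to\gamma^*$ in probability. If $c>1/(\gamma^*-\gamma_0)$, none does.*
2. *Such a noise schedule exists for all $d\ge3$ and $n\ge d+2$ if and only if $c\le1$.*

Theorem 6 shows that $\gamma_0/\gamma^*=O(\ln d/\ln n)$ for $d\ge6$, so the two thresholds in item 1 agree asymptotically. Logarithmic and polynomial schedules have $c=\infty$. They therefore secure only a vanishing fraction of the optimal margin, however the noise is cooled.

### 3.3 Finite-Time Convergence Rate

**Corollary 5 (No Polynomial Rate).** *Assume A1–A3 and $\lambda>\gamma_0$. Then $p_\lambda(t)$ is not $O(t^{-r})$ for any $r>0$.*

*Suppose further that $\beta\sim c\ln\ln t$ and $\lambda<\min\{\gamma^*,1/c\}$. The eventual bound $p_\lambda(t)\le\exp(-(\ln t)^r)$ is attainable when $r<1-c\lambda$, and unattainable when $r>1-c\lambda+c\gamma_0$.*

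## 4. Geometric Analysis

It remains to show that traps of very low level exist.

**Theorem 6 (Low-Margin Traps).** *Let $d\ge6$. Put $q_d=4(d-3)(d-4)$ for odd $d$, and $q_d=2^{d-3}$ for even $d$.*

1. *If $1\le k\le d-2$ and $n\ge2^k\binom dk$, then $\gamma_0\le4/k$. If $n=2^k\binom dk$, then $\gamma_0\le1/k$.*
2. *For every $n$, we have $\gamma_0\le141\,(q_d/n)^2$.*
3. *There is an absolute constant $C$ such that $\gamma_0/\gamma^*\le C\ln d/\ln n$. For odd $d$, also $\gamma_0/\gamma^*\le C(d^2/n)^{5/3}$.*

For example, take $d=128$ and $n=32512$. Item 1 with $k=2$ gives $\gamma_0\le1/2$, and inequality (4) below gives $\gamma^*>0.61$. So $\beta\sim\ln\ln t$ can reach the maximum margin, while $\beta\sim10\ln\ln t$ cannot.

The traps come from infinitesimally jammed spherical codes. Cohn, Jiao, Kumar and Torquato [14] studied such codes systematically and proved that the root system $D_d$ is one. That is the code behind the case $k=2$ of item 1. Their work concentrates on kissing configurations, and exponentially large jammed kissing configurations appear in [15]. We need the opposite extreme: few points at a very small angle. Sparse jammed packings in Euclidean space appear in [16].

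For item 2, we start from a thin antiprism around a great circle and replace each vertex by a rigid code in the remaining $d-3$ dimensions. Two different codes alternate along the antiprism, and they interlock so that neighboring copies cannot rotate against each other. In odd dimensions, the result is jammed at angle at most $\theta$ with only $O(d^2/\theta)$ points.

## 5. Conclusion and Future Work

Logarithmic annealing guarantees for InfoNCE cannot be strengthened to convergence to the maximum margin. Reaching that margin requires noise that is exponentially small in $\beta$, and it limits $\beta$ to double-logarithmic growth with an asymptotically sharp constant.

Several questions remain. As in the classical necessary conditions, we prove that the failure probability is positive without estimating its size, which may be tiny from a random start. Theorem 3 does not cover reheating or state-dependent noise. Finally, the sharp constant is established once $n\gg d^2$ in odd dimensions, but only for superpolynomial $n$ in even dimensions. We do not know the smallest batch size at which low-margin traps appear.

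## Appendix A. Assumptions and Basic Estimates

In Appendices A and B, constants $C$ may depend on $n$, $d$ and fixed margin levels. They never depend on time or on the parameter $K$ below.

**Schedules.** Assumption A3 covers schedules that eventually equal a positive multiple of $\ln\ln t$, $(\ln t)^r$, $t^r$ or $e^{rt}$, with $r>0$. It implies $\beta(t)/\ln t\to a$. If $a<\infty$, it also implies $\beta'(t)=O(1/t)$ and $\beta(t)-\beta(t/2)=O(1)$.

**Densities.** The diffusion is nondegenerate on a compact connected manifold. For $t>0$, its law therefore has a strictly positive density that solves the Fokker–Planck equation.

**The loss.** Direct calculation gives

$$|\nabla\mathcal L|\le C\beta e^{-\beta\gamma},\qquad|\partial_\beta\mathcal L|\le2,\qquad0\le\mathcal L\le2\beta+\ln(2n).\tag{3}$$

**The optimal margin.** A cap of angular radius $\theta\le\pi/2$ has normalized area at most $\frac12\sin^{d-1}\theta$. To see this, substitute $\sin u=\sin\theta\sin v$ in $\int_0^\theta\sin^{d-2}u\,\mathrm du$. If $\sin^{d-1}\theta=1/n$, we can therefore choose $n$ points at mutual angles at least $\theta$ greedily. Hence

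$$\gamma^*\ge1-\sqrt{1-n^{-2/(d-1)}}\ge\tfrac12n^{-2/(d-1)}.\tag{4}$$

## Appendix B. Proofs of Main Convergence Results

### B.1 Proof of Lemma (Noise Budget)

**Lemma 7 (Noise Budget).** *Assume A1–A2. Let $0<\mu<\lambda$ and $b=\beta e^{-\mu\beta}$. There is $C_1\ge1$ such that, whenever $K\ge C_1$ and $p_\lambda\le e^{-C_1K}$ on $[s,t]$,*

$$\int_s^t\varepsilon\le e^{C_1K}\Big(1+\int_s^t(C_1b-K\varepsilon)_+\Big).$$

*Proof.* **Part 1: A test function.** Take $i,j,k$ from three different pairs, and let $g=s_{ij}-s_{ik}$. At a critical point of $g$ we have $z_j=\pm z_i$ and $z_k=\pm z_i$. Two of the three points then coincide, so $\gamma\le0$. By compactness, $|\nabla g|\ge\kappa>0$ on $\{\gamma\ge\mu\}$.

Choose a smooth $\chi:\mathcal M\to[0,1]$ that is supported in $\{\gamma>\mu\}$ and equals $1$ near $\{\gamma\ge\lambda\}$. Put $f=\chi e^{K(g+2)}$. Then $0\le f\le e^{4K}$, and $f\ge1$ on $\{\gamma\ge\lambda\}$.

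**Part 2: The generator.** For a constant $A\ge1$, let $r=(Ab-K\varepsilon)_+$. By (3), $|\nabla\mathcal L|\le Cb\le C(K\varepsilon+r)/A$ on the support of $f$. On $\{\gamma\ge\lambda\}$, this gives

$$\frac{\mathcal G_tf}{f}=\varepsilon K^2|\nabla g|^2+\varepsilon K\Delta g-K\nabla\mathcal L\cdot\nabla g\ge\varepsilon\Big(\kappa^2K^2-CK-\frac{CK^2}A\Big)-CKr .$$

Fix $A$ with $C/A\le\kappa^2/2$. There is then a constant $C'$ such that, for all sufficiently large $K$,

$$\mathcal G_tf\ge\varepsilon-e^{C'K}r\ \text{ on }\{\gamma\ge\lambda\},\qquad|\mathcal G_tf|\le e^{C'K}(\varepsilon+r)\ \text{ on }\mathcal M .$$

For sufficiently large $C_1\ge A$, the hypothesis on $p_\lambda$ yields $\mathbb E\,\mathcal G_uf(Z_u)\ge\varepsilon/2-e^{C'K}r$ for $u\in[s,t]$. Dynkin's formula gives

$$\frac12\int_s^t\varepsilon\le e^{4K}+e^{C'K}\int_s^tr .$$

Enlarging $C_1$ proves the claim. ∎

### B.2 Proof of Lemma (Freezing) and Proposition 1

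**Lemma 8 (Freezing).** *Assume A1–A2. If $\int^\infty\beta e^{-\mu\beta}\,\mathrm dt<\infty$ for some $0<\mu<\lambda$, then $\lambda$ is not secured.*

*Proof.* Suppose $\lambda$ is secured. Then $\lambda\le\gamma^*$, and Lemma 7 with $K=C_1$ gives $\int^\infty\varepsilon<\infty$.

The open set $\{\mu<\gamma<\lambda\}$ is nonempty, because $\mathcal M$ is connected and $\gamma$ takes the values $0$ and $\gamma^*$. Choose a smooth $f:\mathcal M\to[0,1]$ supported in this set and equal to $1$ on a nonempty open set $O$.

By (3), $\|\mathcal G_tf\|_\infty\le C(\varepsilon+\beta e^{-\mu\beta})$, which is integrable. Pick $T>0$ such that its integral over $[T,\infty)$ is at most $1/2$. Conditionally on $Z_T\in O$, the expectation of $f(Z_t)$ is at least $1/2$ for all $t\ge T$. Thus $p_\lambda(t)\ge\frac12\mathbb P(Z_T\in O)>0$, a contradiction. ∎

*Proof of Proposition 1.* Suppose $\lambda>\nu$ is secured, and take $\mu\in(\nu,\lambda)$. Eventually $\beta e^{-\mu\beta}\le\varepsilon$. Lemma 7 with $K=C_1$ then gives $\int^\infty\varepsilon<\infty$. Hence $\beta e^{-\mu\beta}$ is integrable, contradicting Lemma 8. The choice $\varepsilon=1/\beta$ satisfies the hypothesis for every $\nu>0$. ∎

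### B.3 Proof of Theorem 2 (Convergence for Double-Logarithmic Annealing)

We use the $L^2$ method of [10]. Here $a=0$.

**Part 1: Tracking the Gibbs measure.** Let $H_t=\mathcal L(\cdot,\beta(t))/\varepsilon(t)$, and let $\pi_t$ be the probability density proportional to $e^{-H_t}$. By (3),

$$0\le H_t\le O(\ln t/\ln\ln t),\qquad|\partial_t\ln\pi_t|\le2\|\partial_tH_t\|_\infty\le t^{-1+o(1)}.$$

Comparison with the volume measure shows that $\pi_t$ has Poincaré constant at most $Ce^{\max H_t}=t^{o(1)}$.

Let $h_t$ be the density of $Z_t$ relative to $\pi_t$, and put $y(t)=\int h_t^2\,\mathrm d\pi_t-1$. For large $t$, the Fokker–Planck equation gives

$$y'=-2\varepsilon\int|\nabla h_t|^2\,\mathrm d\pi_t-\int h_t^2\,\partial_t\ln\pi_t\,\mathrm d\pi_t\le-t^{-1/4}y+t^{-3/4}(1+y).$$

The right side is negative when $y\ge1$ and $t>4$, so $y$ stays bounded. By Cauchy–Schwarz, $p_\lambda(t)=O\big(\pi_t(\gamma<\lambda)^{1/2}\big)$.

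**Part 2: Concentration.** Fix $\lambda'\in(\lambda,\gamma^*)$. By (1), $\mathcal L\ge e^{-\lambda\beta}/(4n)$ on $\{\gamma<\lambda\}$. Also $\mathcal L\le2ne^{-\lambda'\beta}$ on $\{\gamma>\lambda'\}$, a set of positive volume. For large $t$, it follows that

$$\pi_t(\gamma<\lambda)\le C\exp\Big(-\frac{e^{-\lambda\beta}}{8n\varepsilon}\Big)\le\exp\big(-(\ln t)^{1-c\lambda-o(1)}\big).\qquad∎$$

### B.4 Proof of Lemma (Permanent Trapping)

**Lemma 9 (Permanent Trapping).** *Assume A1–A3. Let $W$ be a trap of level $\ell$ with $a\ell<1$, and suppose that $\varepsilon(t)\ln t\le e^{-\ell\beta(t)}$ for all large $t$. Then $\mathbb P(Z_t\in W\text{ for all }t\ge T)>0$ for some $T$.*

*Proof.* **Part 1: A band of regular levels.** Call $\sigma$ *critical* if some $Z$ satisfies

$$\gamma(Z)=\sigma\quad\text{and}\quad0\in\operatorname{conv}\{\nabla g_{ik}(Z):g_{ik}(Z)=\sigma\}.$$

The critical levels form a compact set. Each of them is a critical value, for some index set $I$, of the smooth function $(Z,w)\mapsto\sum_Iw_{ik}g_{ik}(Z)$ on $\mathcal M\times\{w\in\mathbb R^I:\sum w_{ik}=1\}$. By Sard's theorem, they have measure zero.

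We can therefore choose an interval $[\sigma,\sigma+\rho]\subset(0,\ell)$, with $\rho>0$, that contains no critical level and satisfies $\gamma<\sigma$ on $\partial W$. Let $\mathcal B=\{\sigma\le\gamma\le\sigma+\rho\}$.

**Part 2: The smoothed margin.** As in [8], consider $S=-\beta^{-1}\ln\mathcal L$. Then $-\nabla\mathcal L=\beta\mathcal L\nabla S$, and

$$\nabla S=\sum w_{ik}\nabla g_{ik},\qquad\partial_\beta S=\frac{\sum w_{ik}g_{ik}-S}\beta,\qquad w_{ik}=\frac{e^{-\beta g_{ik}}}{2n\mathcal L\,(1+E_i)} .$$

On $\{\gamma\ge\sigma\}$, inequality (1) gives $w_{ik}\le2e^{-\beta(g_{ik}-\gamma)}$. There, every $E_i\to0$ uniformly as $\beta\to\infty$, so $\sum w_{ik}\to1$ uniformly. We also have $|\Delta\mathcal L|\le C\beta^2e^{-\beta\gamma}$ there for $\beta\ge1$. Consequently, on this set,

$$|S-\gamma|\le C/\beta,\qquad|\nabla S|+|\partial_\beta S|\le C,\qquad|\Delta S|\le C\beta .$$

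Moreover, there is $\kappa>0$ with $|\nabla S|\ge\kappa$ on $\mathcal B$ for all large $\beta$. Otherwise, a subsequential limit of points and weights would exhibit a critical level in $[\sigma,\sigma+\rho]$.

**Part 3: A Lyapunov function.** Put $\Theta=(4/\rho)\ln t$ and $V=\exp(-\Theta(S-\sigma-\rho/4))$, with $S$ evaluated at $\beta(t)$. For large $t$, we have $V\ge1$ on $\{\gamma=\sigma\}$ and $V\le t^{-2}$ on $\{\gamma\ge\sigma+\rho\}$.

Since $a\ell<1$, we have $\beta=O(\ln t)$, $\beta'=O(1/t)$, and eventually $1/t\le e^{-\ell\beta}$. On $\{\gamma\ge\sigma\}$, therefore,

$$\begin{aligned}\frac{(\partial_t+\mathcal G_t)V}{\Theta V}&=-\beta\mathcal L|\nabla S|^2+\varepsilon\Theta|\nabla S|^2-\varepsilon\Delta S-\frac{S-\sigma-\rho/4}{t\ln t}-\beta'\partial_\beta S\\&\le-\beta\mathcal L|\nabla S|^2+O(e^{-\ell\beta}).\end{aligned}$$

On $\mathcal B$ we have $\mathcal L\ge e^{-(\sigma+\rho)\beta}/(4n)$. As $\sigma+\rho<\ell$, the right side is eventually negative on $\mathcal B$. Thus $(\partial_t+\mathcal G_t)V\le t^{-2}\ln t$ throughout $\{\gamma\ge\sigma\}$ for large $t$.

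**Conclusion.** Start at a large time $T$ in the nonempty open set $O=W\cap\{\gamma>\sigma+\rho\}$. Let $\tau$ be the first later time at which $\gamma=\sigma$. Optional stopping gives

$$\mathbb P(\tau<\infty)\le T^{-2}+\int_T^\infty t^{-2}\ln t\,\mathrm dt<\tfrac12 .$$

The process cannot reach $\partial W$ before $\tau$, and $\mathbb P(Z_T\in O)>0$. ∎

### B.5 Proof of Theorem 3 (Lower Bound for All Cooling Schedules)

Put $J(t)=e^{-\delta\beta(t)}\ln t$, and suppose that $p_\lambda(t)e^{J(t)}\to0$. In particular, $\lambda$ is secured.

**Part 1: Fast schedules.** If $a\lambda>1$, choose $\mu\in(0,\lambda)$ with $a\mu>1$. Then $\beta e^{-\mu\beta}$ is integrable, contradicting Lemma 8. Hence $a\lambda\le1$.

**Part 2: The noise must be small.** Choose a trap $W$ of level $\ell$ and a number $\mu$ with $\ell+\delta<\mu<\lambda$. Then $a\ell<1$. Take $b$ and $C_1$ from Lemma 7, fix a large $t$, and set

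$$K=C_1+\frac{J(t)}{2C_1}.$$

For $u\in[t/2,t]$ we have $J(u)\ge J(t)/2$. Thus $p_\lambda(u)\le e^{-C_1^2-J(u)}\le e^{-C_1K}$. There are two cases.

- Suppose $K\varepsilon(u)<C_1b(u)$ for some $u\in[t/2,t]$. Since $\varepsilon$ is nonincreasing and $\beta(t)-\beta(u)=O(1)$, we get $\varepsilon(t)=O(b(t)/J(t))$. That is,
$$\varepsilon(t)\ln t=O\big(\beta(t)e^{-(\mu-\delta)\beta(t)}\big).$$
- Otherwise, Lemma 7 gives $t\varepsilon(t)/2\le e^{C_1K}$. Since $J(t)=o(\ln t)$, we get $\varepsilon(t)\ln t\le t^{-1+o(1)}$.

Now $\mu-\delta>\ell$, and $e^{-\ell\beta(t)}=t^{-a\ell+o(1)}$ with $a\ell<1$. In both cases, therefore, $\varepsilon(t)\ln t\le e^{-\ell\beta(t)}$ for all large $t$.

**Conclusion.** By Lemma 9, with positive probability the process stays in $W$ from some time $T$ on. There $\gamma\le\ell<\lambda$, so $\lambda$ is not secured, a contradiction. ∎

### B.6 Proofs of Corollaries 4 and 5

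*Proof of Corollary 4.* Theorem 2 gives the lower bound on $\Gamma$. It also gives the positive half of item 1, since its noise schedule does not depend on $\lambda$.

If $\lambda>\gamma_0+1/c$, choose $\delta\in(1/c,\lambda-\gamma_0)$. Then $e^{-\delta\beta}\ln t\to0$, so Theorem 3 gives $\limsup p_\lambda>0$. This proves the upper bound on $\Gamma$ and the negative half of item 1.

Among any $d+2$ unit vectors in $\mathbb R^d$, two have nonnegative inner product [18]. Hence $\gamma^*\le1$ when $n\ge d+2$, and $c\le1$ suffices. Conversely, take $n=d^3$ with $d\to\infty$ odd. Then $\gamma^*\to1$ by (4), and $\gamma_0\to0$ by Theorem 6. So every $c>1$ fails for some $n$ and $d$. ∎

*Proof of Corollary 5.* Since $e^{-\delta\beta}\ln t=o(\ln t)$, Theorem 3 excludes polynomial decay. The attainable range of $r$ comes from Theorem 2.

If $r>1-c(\lambda-\gamma_0)$, choose $0<\delta<\lambda-\gamma_0$ with $r>1-c\delta>0$. Then $e^{-\delta\beta}\ln t=o((\ln t)^r)$, and Theorem 3 excludes the stated bound. ∎

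## Appendix C. Proofs of Supporting Results

We allow codes on any sphere centered at the origin, and compute their gaps after normalization. *Contacts* are pairs at minimal distance. A *velocity field* assigns a vector $\dot x\perp x$ to each point $x$. We write

$$B(x,y)=\langle\dot x,y\rangle+\langle x,\dot y\rangle .$$

The field is *trivial* if $\dot x=\Omega x$ for a single skew-symmetric matrix $\Omega$. If the code spans the space and $B$ vanishes on all pairs, the field is trivial [14, Lemma 2.1].

A code is *infinitesimally jammed* if every field with $B\le0$ on contacts is trivial. We use the standard criterion of Roth and Whiteley [17], which consists of two properties.

- **Stress.** There are symmetric weights $\omega_{xy}>0$ on contacts such that $\sum_y\omega_{xy}y$ is a multiple of $x$, for every $x$.
- **Rigidity.** Every field with $B=0$ on contacts is trivial.

The stress gives $\sum\omega_{xy}B(x,y)=0$, so the two properties together imply infinitesimal jamming.

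### C.1 Proof of Lemma (From Jammed Codes to Traps)

**Lemma 10.** *If $X\subset S^{d-1}$ is infinitesimally jammed and $q=|X|\le n$, then $\gamma_0\le4\operatorname{gap}(X)$. If $q=n$, then $\gamma_0\le\operatorname{gap}(X)$.*

*Proof.* Label the points of $X$, and let $\mathcal O\subset(S^{d-1})^q$ be its $SO(d)$-orbit. We claim that, for some $r>0$, every configuration whose Euclidean distance from $\mathcal O$ lies in $(0,r]$ has strictly smaller gap.

Otherwise, there are configurations $X_j\notin\mathcal O$ that approach $\mathcal O$ and have gap at least $\operatorname{gap}(X)$. Rotate each so that $X$ is a nearest point of $\mathcal O$. A subsequential limit of $(X_j-X)/|X_j-X|$ is then a unit velocity field with $B\le0$ on contacts. It is orthogonal to all trivial fields, which contradicts jamming.

Select one embedding from each of the first $q$ pairs. Let $W$ consist of those $Z$ whose selected embeddings lie at distance less than $r$ from $\mathcal O$. Then $\gamma\le\operatorname{gap}(X)$ on $W$, with strict inequality on $\partial W$.

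If $X$ extends to an $n$-point code with the same gap, doubling that code shows that $W$ is a trap of level $\operatorname{gap}(X)$. This covers the case $q=n$.

Otherwise, a maximal extension has fewer than $n$ points, and balls of radius $\sqrt{2\operatorname{gap}(X)}$ around them cover the sphere. Two points of any $n$-point code then lie in one ball. Hence $\gamma_0\le\gamma^*\le4\operatorname{gap}(X)$. ∎

### C.2 Proof of Lemma (Three Diagonals)

A code has the *three-diagonal property* if every non-contact pair of distinct points is one of at least three unordered pairs with the same sum. The next lemma iterates the argument used for $D_4$ in [14, Proposition 3.3].

**Lemma 11.** *A spanning code with the three-diagonal property is rigid. The property holds for:*

- *the set $T_k$ of vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries, when $1\le k\le d-2$;*
- *each half of the cube $\{\pm\frac12\}^D$ defined by the parity of the number of minus signs, when $D\ge3$.*

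*Proof.* Suppose $B=0$ on contacts. We show that $B=0$ on all pairs, by induction on distance. Distinct pairs with $x+x'=y+y'$ are diameters of a common sphere, so the four cross distances are smaller than $|x-x'|$. By induction,

$$B(x,x')+B(y,y')=B(x,y)+B(x,y')+B(x',y)+B(x',y')=0 .$$

Three numbers whose pairwise sums vanish are all zero. This completes the induction and proves rigidity.

For $x,x'\in T_k$, let $2l$ be the size of the symmetric difference of their supports, and let $r$ be the number of coordinates where they have opposite signs. They form a non-contact pair when $l+2r\ge2$. The number of unordered pairs with the same sum is

$$\frac12\binom{2l}l\binom{d-k+r-l}r2^r .$$

This is at least $3$ if $l\ge2$. If $l\le1$, then $r\ge1$, and $d-k\ge2$ again makes it at least $3$.

In a half-cube, a pair at Hamming distance $2l\ge4$ is one of $2^{2l-2}\ge4$ pairs with the same sum. ∎

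### C.3 Proof of Proposition (Jammed Antiprisms)

Let $F_0,F_1\subset\mathbb R^D$ be codes on a common sphere of radius $\varrho$. Let $\xi>0$ be the least squared distance between a point of $F_0$ and a point of $F_1$, and call the pairs attaining it *links*. We say that $(F_0,F_1)$ is *locked* if the following conditions hold.

- **L1.** Each code affinely spans $\mathbb R^D$, has minimal squared distance $2$, and has the three-diagonal property. Its contact graph is regular, and the mean of the neighbors of each point is a multiple of that point.
- **L2.** We have $\xi<4/3$, and the link graph is connected. The links carry positive weights that sum to $1$ at each point, and the weighted mean of the linked neighbors of each point is a multiple of that point.
- **L3.** If a skew-symmetric $A$ satisfies $\langle A(u-u'),v-v'\rangle=0$ for every 4-cycle $u,v,u',v'$ of links, then $A=0$.

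**Proposition 12 (Jammed Antiprisms).** *For every locked pair and every $m\ge3$, there is an infinitesimally jammed code in $\mathbb R^{D+3}$ with $m(|F_0|+|F_1|)$ points and gap at most $2\pi^2/m^2$.*

*Proof.* **Part 1: Construction.** Put $\phi=\pi/m$. For $j\in\mathbb Z_{2m}$, let

$$\zeta_j=(R\cos j\phi,\;R\sin j\phi,\;(-1)^jh),\qquad R^2=\frac1{2\sin^2\phi},\qquad4h^2=2-\xi-\frac1{2\cos^2(\phi/2)} .$$

The last quantity is positive because $m\ge3$ and $\xi<4/3$. We have $|\zeta_j-\zeta_{j+1}|^2=2-\xi$ and $|\zeta_j-\zeta_{j+2}|^2=2$. All other squared distances exceed $2$. Three consecutive points $\zeta_j$ form a basis of $\mathbb R^3$, since $\zeta_{j-1}+\zeta_{j+1}-2\cos\phi\,\zeta_j$ is nonzero and vertical.

Let layer $j$ be $\{\zeta_j\}\times F_{j\bmod2}$, and let $X$ be the union of the layers. It lies on a sphere of squared radius $R^2+h^2+\varrho^2$ and has minimal squared distance $2$. Its gap is therefore at most $R^{-2}\le2\pi^2/m^2$.

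There are three kinds of contacts: contacts within a layer, links between consecutive layers, and *columns*, which join $(\zeta_j,u)$ to $(\zeta_{j+2},u)$.

**Part 2: Stress.** Write $x=(P,H,u)\in\mathbb R^2\times\mathbb R\times\mathbb R^D$. The table lists the weights and their contributions to $\sum_y\omega_{xy}(x-y)$.

| Contacts | Weights | Contribution |
|---|---|---|
| Links | those of L2 | $\big(2(1-\cos\phi)P,\;4H,\;\xi u/\varrho^2\big)$ |
| Within a layer | equal, with total $4\varrho^2-\xi$ at each point | $\big(0,\;0,\;(4-\xi/\varrho^2)u\big)$ |
| Columns | $(1+\cos\phi)/(1-\cos2\phi)$ each | $\big(2(1+\cos\phi)P,\;0,\;0\big)$ |

All weights are positive, since $4\varrho^2\ge2>\xi$. The contributions sum to $4x$, as required.

**Part 3: Consecutive layers lock.** Suppose $B=0$ on contacts. Layer $j$ spans $Y_j=\mathbb R\zeta_j\oplus\mathbb R^D$. By Lemma 11, the projections of its velocities onto $Y_j$ are given by a skew-symmetric map of $Y_j$. In particular, $B=0$ within the layer. The $\mathbb R^D$-component of the velocity of $(\zeta_j,u)$ has the form $A_ju+t_j$, with $A_j$ skew-symmetric.

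It follows that, for suitable functions $f$ and $f'$,

$$B\big((\zeta_j,u),(\zeta_{j+1},v)\big)=f(u)+f'(v)+\langle(A_j-A_{j+1})u,v\rangle .$$

Taking alternating sums around 4-cycles of links and applying L3 gives $A_j=A_{j+1}$. Then $f(u)+f'(v)=0$ on a connected bipartite graph, and hence for all $u$ and $v$. So $B=0$ between consecutive layers, and all the $A_j$ equal one matrix $A$.

**Part 4: Closing the ring removes the twist.** For $x$ in layer $j$ and $y$ in layers $j-1,j,j+1$, we now have $\langle\dot x,y\rangle=-\langle x,\dot y\rangle$. These three layers span $\mathbb R^{D+3}$, so $\dot x$ is a linear function of $x$ on layer $j$. Its projection onto $Y_j$ is skew-symmetric, so it extends to a skew-symmetric map

$$\Omega_j(\zeta,u)=(G_j\zeta+M_ju,\;Au-M_j^\top\zeta).$$

Consequently,

$$B\big((\zeta_j,u),(\zeta_l,v)\big)=\langle(G_j-G_l)\zeta_j,\zeta_l\rangle+\langle(M_j-M_l)u,\zeta_l\rangle-\langle(M_j-M_l)v,\zeta_j\rangle .\tag{5}$$

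For $l=j+1$, this vanishes for all $u$ and $v$. Both codes affinely span $\mathbb R^D$, so the range of $M_j-M_{j+1}$ is orthogonal to $\zeta_j$ and $\zeta_{j+1}$. Thus

$$M_j-M_{j+1}=(\zeta_j\times\zeta_{j+1})\,\tau_j^\top\quad\text{for some }\tau_j\in\mathbb R^D .\tag{6}$$

For $l=j+2$, the columns show that (5) vanishes whenever $u=v$. Its constant term is therefore zero, and

$$0=(M_j-M_{j+2})^\top(\zeta_{j+2}-\zeta_j)=\det(\zeta_j,\zeta_{j+1},\zeta_{j+2})\,(\tau_j-\tau_{j+1}).$$

So all the $\tau_j$ equal one vector $\tau$. Summing (6) around the ring gives $\big(\sum_j\zeta_j\times\zeta_{j+1}\big)\tau^\top=0$. The vertical coordinate of this sum is $2mR^2\sin\phi\ne0$, so $\tau=0$.

By (5), $B$ now vanishes on any three consecutive layers, so the field is trivial on each such triple. Successive triples share two layers, which span a hyperplane. A skew-symmetric matrix that vanishes on a hyperplane is zero. All triples therefore have the same matrix, which proves rigidity. ∎

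### C.4 Proof of Lemma (Locked Pairs)

**Lemma 13.** *There is a locked pair with $|F_0|+|F_1|=2^D$ for every $D\ge3$. There is one with $|F_0|+|F_1|=4D(D-1)$ for every even $D\ge4$.*

*Proof.* **Part 1: Half-cubes.** Take the two parity classes of $\{\pm\frac12\}^D$. Condition L1 follows from Lemma 11 and symmetry. The links are the edges of the cube, so L2 holds with $\xi=1$ and weights $1/D$. The square faces have diagonals $e_i+e_j$ and $e_i-e_j$, which gives L3.

**Part 2: Rotated root systems.** Split $\mathbb R^D$ into $D/2$ coordinate planes. In each plane, take the eight unit vectors at multiples of $45^\circ$. Let $\mathcal X$ consist of those on the coordinate axes and $\mathcal Y$ of the others. Write $x\sim y$ if $\langle x,y\rangle=1/\sqrt2$. Define

$$F_0=\{x+x':x,x'\in\mathcal X,\ x\perp x'\},\qquad F_1=\{y+y':y,y'\in\mathcal Y,\ y\perp y'\}.$$

Both are congruent to $T_2\subset\mathbb R^D$. Each therefore has $2D(D-1)$ points and satisfies L1.

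Call a point *flat* if its summands lie in one plane, and *split* otherwise. The flat points are $\sqrt2\,\mathcal Y\subset F_0$ and $\sqrt2\,\mathcal X\subset F_1$. Inner products between $F_0$ and $F_1$ are at most $\sqrt2$. For a flat point this follows from its form. For two split points, at most two of the four inner products between summands are nonzero. Equality holds exactly for the following pairs:

- $(\sqrt2y,\;y+y')$ with $y'\perp y$;
- $(x+x',\;\sqrt2x)$ with $x'\perp x$;
- split points $(x+x',\;y+y')$ with $x\sim y$ and $x'\sim y'$.

Hence $\xi=4-2\sqrt2<4/3$. The flat points of each plane form an 8-cycle of links, and each split point is linked to flat points in both of its planes. The link graph is therefore connected.

A flat point has $2D-2$ links. A split point has two links to flat points and four to split points. In each of these three groups, the neighbors sum to a multiple of the point. Give weight $1/(2D-2)$ to every link with a flat end, and weight $\frac14(1-\frac1{D-1})$ to the others. This verifies L2.

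For L3, fix $y'\in\mathcal Y$, with neighbors $x_1,x_2\in\mathcal X$. Take any $\bar y\in\mathcal Y$ in another plane. Choose $x\sim\bar y$, and let $y=\sqrt2x-\bar y$ be the other neighbor of $x$. Then

$$x+x_1,\qquad\sqrt2x,\qquad x+x_2,\qquad y+y'$$

is a 4-cycle of links, with diagonals $x_1-x_2$ and $y'-\bar y$.

Using both $\bar y$ and $-\bar y$, we find that $A(x_1-x_2)$ is orthogonal to $y'$ and to every other plane. By skew-symmetry it is also orthogonal to $x_1-x_2$, so it vanishes. As $y'$ varies, the vectors $x_1-x_2$ span $\mathbb R^D$. Hence $A=0$. ∎

### C.5 Proof of Theorem 6 (Low-Margin Traps)

**Item 1.** The code $T_k$ has $2^k\binom dk$ points and gap $1/k$. It is rigid by Lemma 11. Equal weights form a stress, because the signed permutations that fix a point fix only its multiples. Now apply Lemma 10.

**Item 2.** If $n<3q_d$, the claimed bound exceeds $2$ and is trivial. Otherwise, take $D=d-3$ and $m=\lfloor n/q_d\rfloor\ge\frac34n/q_d$. Lemma 13, Proposition 12 and Lemma 10 give

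$$\gamma_0\le8\pi^2/m^2\le141\,(q_d/n)^2 .$$

**Item 3.** Suppose first that $n\ge4^d$. Then $q_d\le2^d\le\sqrt n$, so $\gamma_0\le141/n$. By (4), $\gamma^*\ge\frac12n^{-2/5}$. The ratio is $O(n^{-3/5})$, which is $O(\ln d/\ln n)$.

Suppose next that $n<4^d$. Then (4) gives $\gamma^*\ge\frac12\,4^{-12/5}$. Put $k=\lfloor\ln n/\ln(2d)\rfloor$, which is at most $d-2$. If $k\ge1$, then $2^k\binom dk\le(2d)^k\le n$, so $\gamma_0\le4/k=O(\ln d/\ln n)$. If $k=0$, the bound $\gamma_0\le\gamma^*$ suffices.

Finally, let $d\ge7$ be odd and write $n=xd^2$. The case $x<1$ follows from $\gamma_0\le\gamma^*$. For $x\ge1$, item 2 gives $\gamma_0=O(x^{-2})$. Since $d^{4/(d-1)}\le4$, inequality (4) gives $\gamma^*\ge\frac18x^{-1/3}$. The ratio is $O(x^{-5/3})$. ∎
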